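# An Inverse Theorem for the Performance of Static Solutions in Two-stage Adjustable Robust Packing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which uncertainty sets make static solutions perform badly in two-stage adjustable robust linear optimization, when the second-stage constraint matrix ranges over a compact convex set $\mathcal U$ of nonnegative $m\times n$ matrices. Bertsimas, Goyal and Lu showed that the worst-case adaptivity gap $\rho(\mathcal U)$ is large for diagonal matrices under a budget constraint. We prove a converse. Let $\delta(\mathcal U)$ measure the strongest approximately diagonal, budgeted structure obtainable from $\mathcal U$ by scaling rows and merging columns. Then
$$\delta\le\rho\le O(\log^7 n)\cdot\delta\cdot\exp\sqrt{2\ln n\ln\delta}.$$
In particular, the gap is $n^{\Omega(1)}$ if and only if $\delta$ is. For square matrices and every $1\le K\le n$, we determine the largest gap compatible with $\delta\le K$ up to polylogarithmic factors.

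The theorem also bounds the gap when independent sources of uncertainty are added. A Minkowski sum of any number of sets with gap one has polylogarithmic gap. If the summands have gap at most a constant $K\ge32$, the largest possible gap of the sum is $\exp(\Theta(\sqrt{\log n}))$. Finally, we show that $\rho$ and $\delta$ are NP-hard to approximate within $n^{1-\epsilon}$.

## 1 Introduction

In many resource allocation problems, some decisions can wait until the resource requirements are known. Adjustable robust optimization [2] models this by letting the second-stage decisions depend on the realized data. The resulting problems are hard, so one often uses a static solution, which fixes all decisions in advance. The ratio between the two optimal values is the *adaptivity gap*. A modeler who chooses an uncertainty set would like to know which of its features can make this gap large.

For packing constraints with uncertain coefficients, several sufficient conditions for a small gap are known. Static solutions are optimal if the rows of the matrix vary independently [2], or if all rows have the same projection [4]. Bertsimas and Goyal [3] bound the gap through the symmetry of the set, and Bertsimas et al. [5] bound it by comparison with scaled constraint-wise sets. Awasthi, Goyal and Lu [1] prove a bound of $O(\log n\log(m+n))$ when each constraint describing the set involves only one row or only one column. Where static solutions fail, even polynomially many of them may not do significantly better [8].

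The closest work is that of Bertsimas, Goyal and Lu [4]. They express the worst-case gap of every uncertainty set as the non-convexity of a transformation of the set. Their formula is exact. However, the gauge of the transformed set is the adjustable optimum itself, so the formula does not identify the structure that causes a gap. It is noted in [5] that the transformation is difficult to interpret and need not be tractable to compute.

The examples of a large gap in [4] all consist of diagonal matrices whose entries share a budget. In this paper, we show that every uncertainty set with a polynomially large gap contains a structure of this kind.

### 1.1 Our Models

An *uncertainty set* is a nonempty compact convex set $\mathcal U\subseteq\mathbb R_+^{m\times n}$ that is *down-monotone*: if $0\le B'\le B\in\mathcal U$, then $B'\in\mathcal U$. Down-monotonicity can be assumed without changing the problems below [4]. For a matrix $A$ and vectors $c,d,h\ge0$, the adjustable and static problems are
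$$z_{\rm AR}=\max_{x\ge0}\Big(c^Tx+\min_{B\in\mathcal U}\max_{y\ge0}\{d^Ty\mid Ax+By\le h\}\Big),$$
$$z_{\rm Rob}=\max_{x,y\ge0}\{c^Tx+d^Ty\mid Ax+By\le h\ \ \forall B\in\mathcal U\}.$$
Following [4], define for $h>0$
$$T(\mathcal U,h)=\{B^T\mu\mid B\in\mathcal U,\ \mu\ge0,\ h^T\mu=1\},$$
$$\rho(\mathcal U)=\sup_{h>0}\ \inf\{\alpha\ge1\mid \operatorname{conv}T(\mathcal U,h)\subseteq\alpha T(\mathcal U,h)\}.\tag{1.1}$$

It is shown in [4] that, without a first stage, $z_{\rm AR}$ and $z_{\rm Rob}$ are the gauges at $d$ of $T(\mathcal U,h)$ and of its convex hull. It is also shown there that $z_{\rm AR}\le\rho(\mathcal U)z_{\rm Rob}$ in general. (The set is full-dimensional in [4]. By increasing $h$ slightly and taking a limit, it suffices that no column vanishes identically on $\mathcal U$.) Thus $\rho(\mathcal U)$ is the worst ratio $z_{\rm AR}/z_{\rm Rob}$ over all data $A,c,d,h$. We call it the *gap* of $\mathcal U$.

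We write $\mathbf e$ for the all-ones vector, $\mathbf e_j$ for a unit vector, $|v|=\mathbf e^Tv$, and $\circ$ for the componentwise product. The projection of $\mathcal U$ onto row $i$ is $\mathcal U_i$. The worst-case load of a vector $y\ge0$ on row $i$ is
$$\sigma_i(y)=\max_{b\in\mathcal U_i}b^Ty .$$

### 1.2 Our contributions

**An inverse theorem.** We define the *diagonal bound* $\delta(\mathcal U)$ through tests that assign a bundle of columns to each row. Evaluating a test requires only linear optimization over $\mathcal U$. For $N,K\ge1$, let
$$\Phi(N,K)=\inf_{L=1,2,\dots}N^{\frac1L}K^{\frac{L+1}2-\frac1L}=\inf\{N,\ N^{1/2}K,\ N^{1/3}K^{5/3},\dots\}.\tag{1.2}$$
We prove that every uncertainty set satisfies
$$\delta(\mathcal U)\le\rho(\mathcal U)\le O(\ln^7 2n)\cdot\Phi(\min\{m,n\},\delta(\mathcal U)).$$
Consequently, a gap of $n^\epsilon$ forces an approximately diagonal, budgeted structure of order $n^{\epsilon^2/4}$ when $n$ is large.

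**Tightness.** For all $1\le K\le n$, there is a polytope of $n\times n$ matrices with $\delta\le K$ and $\rho\ge\Phi(n,K)/O(\ln^3 2n)$. Thus $\Phi$ is the correct function up to polylogarithmic factors.

**Independent sources of uncertainty.** Suppose $B=B^1+\dots+B^k$, where each $B^l$ varies independently in a set with gap at most $K$. Then the gap of the combined set is $O(\ln^72n)\,\Phi(n,K)$, whatever the value of $k$. This is polylogarithmic for $K=1$ and $\exp(O(\sqrt{\ln n}))$ for constant $K$. We show that growth of the latter order occurs for $K=32$.

**Limits of other characterizations.** Both $\rho$ and $\delta$ are NP-hard to approximate within $n^{1-\epsilon}$, even for interval uncertainty with one budget constraint. Moreover, any lower bound on $\rho$ that uses only the row projections and polynomially many valid inequalities loses a factor $\exp(\Omega(\sqrt{\ln n}))$ on some sets.

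**Related ideas.** Our plan is modeled on discrepancy theory. Matoušek [12] showed that the determinant bound of Lovász, Spencer and Vesztergombi [11] nearly determines hereditary discrepancy, and deduced a theorem on unions of set systems. Lemma 2 below says that $T(\mathcal U,h)$ is $\frac12$-convex. The non-convexity of $p$-convex bodies is studied in the theory of quasi-normed spaces [9, 10], whereas we look for structure in $\mathcal U$ itself. We also use three standard devices: greedy covering, random sampling to suppress off-diagonal terms as in [6], and pairwise independent hitting sets [7].

**Outline.** Section 2 introduces the diagonal bound. Section 3 proves the inverse theorem, and Section 4 shows that it is tight. Section 5 treats sums of uncertainty sets, and Section 6 discusses other possible characterizations.

## 2 The diagonal bound

In this section, we record some properties of $T(\mathcal U,h)$ and derive a lower bound on the gap.

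### 2.1 Properties of the transformation

The set $T(\mathcal U,h)$ is compact and down-monotone [4]. Its convex hull is
$$\operatorname{conv}T(\mathcal U,h)=\Big\{\sum_i\alpha_ib_i\ \Big|\ b_i\in\mathcal U_i,\ \alpha\ge0,\ h^T\alpha=1\Big\}.\tag{2.1}$$
Indeed, the right-hand side is convex and contains $T(\mathcal U,h)$, and each $b_i/h_i$ lies in $T(\mathcal U,h)$. The gap is unchanged by positive scaling of rows or columns, and by appending zero rows or columns.

**Lemma 1** *Let $\mathcal U$ and $\mathcal W$ be uncertainty sets.*

1. *Let $d\in\operatorname{conv}T(\mathcal U,h)$. If for every $B\in\mathcal U$ there is $y\ge0$ with $By\le h$ and $d^Ty\ge v$, then $\rho(\mathcal U)\ge v$.*
2. *If $\mathcal U$ and $\mathcal W$ have the same row projections and $\mathcal U\subseteq\lambda\mathcal W$ with $\lambda\ge1$, then $\rho(\mathcal W)\le\lambda\rho(\mathcal U)$.*

*Proof* For $\alpha>\rho(\mathcal U)$, write $d=\alpha B^T\mu$ with $B\in\mathcal U$, $\mu\ge0$ and $h^T\mu=1$. The vector $y$ for this $B$ gives $v\le\alpha\mu^TBy\le\alpha$. In part 2, the two convex hulls agree by (2.1), and $T(\mathcal U,h)\subseteq\lambda T(\mathcal W,h)$. $\square$

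**Lemma 2** *Let $T=T(\mathcal U,h)$. If $g^k\in M_kT$ with $M_k>0$ for $k=1,\dots,p$, then $\sum_kg^k\in(\sum_k\sqrt{M_k})^2\,T$.*

*Proof* Write $g^k=M_kB_k^T\mu_k$. Put $Z=\sum_k\sqrt{M_k}$ and $\lambda_k=\sqrt{M_k}/Z$. Since $\mathcal U$ is convex, $T$ contains
$$\Big(\sum_k\lambda_kB_k\Big)^T\Big(\sum_k\lambda_k\mu_k\Big)\ \ge\ \sum_k\lambda_k^2B_k^T\mu_k=Z^{-2}\sum_kg^k .$$
The claim follows from down-monotonicity. $\square$

### 2.2 Diagonal tests

**Definition 1** A *diagonal test* $D$ consists of weights $w\in\mathbb R_+^m$ and vectors $y^0,y^1,\dots,y^m\in\mathbb R^n_+$, where $y^1,\dots,y^m$ have pairwise disjoint supports. With $y=\sum_{i=0}^my^i$, let
$$\operatorname{peak}(D)=\sum_{i=1}^mw_i\sigma_i(y^0+y^i),\qquad \operatorname{off}(D)=\sum_{i=1}^mw_i\sigma_i(y-y^i),\qquad \operatorname{tr}(D)=\max_{B\in\mathcal U}\sum_{i=1}^mw_i(By^i)_i .$$
The *diagonal bound* $\delta(\mathcal U)$ is the least $K\ge1$ such that every diagonal test satisfies
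$$\operatorname{peak}(D)\le K\Big(\sqrt{\operatorname{off}(D)}+\sqrt{\operatorname{tr}(D)}\Big)^2.\tag{2.2}$$

To interpret the definition, take $y^0=0$ and merge the columns of $B$ into the bundles $y^1,\dots,y^m$. This gives a square matrix with entries $w_i(By^l)_i$. Then $\operatorname{peak}(D)$ adds the separate worst cases of its diagonal entries, $\operatorname{off}(D)$ adds the worst cases of its off-diagonal row sums, and $\operatorname{tr}(D)$ is its largest trace. A test shows that $\delta$ is large when the matrix is nearly diagonal and a budget prevents its diagonal entries from peaking together. The vector $y^0$ allows a background load that belongs to no bundle.

Inequality (2.2) is equivalent to the family of linear inequalities
$$\operatorname{peak}(D)\le K(1+\eta)\operatorname{off}(D)+K(1+1/\eta)\operatorname{tr}(D)\qquad\forall\eta>0.\tag{2.3}$$

**Example 1 (Diagonal sets).** For $\theta\ge1$, consider the nonnegative diagonal $n\times n$ matrices with $\sum_iB_{ii}^\theta\le1$. The test $w=\mathbf e$, $y^0=0$, $y^i=\mathbf e_i$ gives $\delta\ge n^{1/\theta}$. This equals the gap computed in [4].

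**Example 2 (Column-wise and constraint-wise sets).** Suppose $\mathcal U$ is defined by requiring each row and each column to lie in its own down-monotone set. Given a test, choose $B^i\in\mathcal U$ attaining $\sigma_i(y^i)$, and keep only its entries in row $i$ and in the support of $y^i$. These matrices occupy disjoint rows and disjoint columns, so their sum lies in $\mathcal U$. Hence $\operatorname{tr}(D)=\sum_iw_i\sigma_i(y^i)$. It follows that $\operatorname{peak}(D)\le\operatorname{off}(D)+\operatorname{tr}(D)$, and $\delta(\mathcal U)=1$.

**Lemma 3** *Every uncertainty set satisfies $\delta(\mathcal U)\le\rho(\mathcal U)$.*

*Proof* We verify (2.2) with $K=\rho(\mathcal U)$. By continuity we may assume $w>0$, and by scaling rows we may assume $w=\mathbf e$. Write
$$a_i=\sigma_i(y^0+y^i)=b_i^T(y^0+y^i)\ \text{ with }b_i\in\mathcal U_i,\qquad o_i=\sigma_i(y-y^i).$$
Let $a,o,\tau$ denote $\operatorname{peak}(D),\operatorname{off}(D),\operatorname{tr}(D)$, and assume $a>0$. For $s,\epsilon>0$, put $h_i=sa_i+o_i+\epsilon$ and $d=\sum_ib_i/|h|$. By (2.1), $d\in\operatorname{conv}T(\mathcal U,h)$.

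Given $B\in\mathcal U$, let $x_i=(By^i)_i$. Put $\lambda_i=sa_i/(sa_i+x_i)$ if $a_i>0$, and $\lambda_i=0$ otherwise. The vector $y(B)=y^0+\sum_i\lambda_iy^i$ satisfies $(By(B))_i\le o_i+\lambda_ix_i\le h_i$. Since $y(B)\ge\lambda_i(y^0+y^i)$ for each $i$, the Cauchy–Schwarz inequality gives
$$|h|\,d^Ty(B)\ge\sum_i\lambda_ia_i\ge\frac{sa^2}{sa+\tau}.$$
Apply Lemma 1, let $\epsilon\to0$ and write $u=sa$. We obtain $a\le\rho(\mathcal U)(u+o+\tau+o\tau/u)$. The infimum over $u>0$ gives (2.2). $\square$

## 3 Approximation bounds

In this section, we show that the diagonal bound also controls the gap from above.

Let $G_L$ be the $L$-th term in (1.2). Then $G_1=N$ and $G_L^L=K^LG_{L-1}^{L-1}$. This recursion gives
$$G_L\le G_{L-1}\ \Rightarrow\ G_L\ge K^L,\qquad\quad G_L\le G_{L+1}\ \Rightarrow\ G_L\le K^{L+1}.\tag{3.1}$$
The function $\Phi$ is nondecreasing in both arguments, and $\Phi(N,1)=1$. For $1\le K\le N$,
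$$\sqrt K\,\exp\sqrt{2\ln(N/K)\ln K}\ \le\ \Phi(N,K)\ \le\ K\exp\sqrt{2\ln N\ln K}.\tag{3.2}$$
The lower bound is the inequality of arithmetic and geometric means. For the upper bound with $K>1$, take $L=\lceil\sqrt{2\ln N/\ln K}\,\rceil$.

### 3.1 Main Theorem

**Theorem 1 (Inverse theorem)** *There is an absolute constant $C$ such that every uncertainty set $\mathcal U\subseteq\mathbb R_+^{m\times n}$ satisfies*
$$\delta(\mathcal U)\le\rho(\mathcal U)\le C\ln^7(2n)\,\Phi(\min\{m,n\},\delta(\mathcal U)).$$

To prove the upper bound, we cover a point of $\operatorname{conv}T$ by multiples of points of $T$. By Lemma 2, it is enough to cover some fraction $\gamma$ of what remains at a cost proportional to $\gamma^2$. The next lemma does this by searching over several scales.

Given $N,K\ge1$, let $L$ minimize $G_L$ over $1\le L\le L_0=\lceil\ln2N\rceil$, and put $G=G_L$. We have $N^{1/L_0}\le3$, and the exponent of $K$ in (1.2) increases with $L$. Therefore $G\le3\Phi(N,K)$.

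**Lemma 4** *Suppose $\min\{m,n\}\le N$, $\delta(\mathcal U)\le K$ and $\mathbf e\in\operatorname{conv}T$, where $T=T(\mathcal U,\mathbf e)$. There is $\gamma_0>0$, depending only on $N$ and $K$, with the following property. For every nonzero $r\in[0,1]^n$, there are $\gamma\ge\gamma_0$ and $0\le g\le r$ with*
$$|g|=\gamma|r|,\qquad g\in2^{14}L^5G\,\gamma^2\,T.$$

*Proof* Put
$$V=|r|,\qquad\eta=1/L,\qquad\beta=(1+\eta)^2K,\qquad\Lambda=(1+1/\eta)K\le2LK.$$
Note that $\beta^t\le8K^t$ for $0\le t\le L$. Define
$$\nu_0=\frac1{8N},\qquad\nu_{t+1}=R_t\nu_t,\qquad R_t=\frac G{K^{t+1}}\qquad(0\le t\le L-2).$$
By (3.1), $R_t\ge1$. From $G^L=NK^{L(L+1)/2-1}$ we get $\nu_{L-1}=K^{L-1}/(8G)$.

*Step 1: choosing a scale.* For $0\le t\le L-1$, a *$t$-piece of row $i$* is a vector $f\in4\beta^t\nu_t\,\mathcal U_i$ with $|f|=\nu_tV$. Start with $s=r$. For $t=L-1,L-2,\dots,0$ in turn, subtract $t$-pieces $f\le s$ from $s$ for as long as any exists.

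We claim that $|s|<V/2$ at the end. By (2.1) and Carathéodory's theorem, $\mathbf e$ is a convex combination $\sum_k\alpha_kb_k$ with $\alpha_k>0$, $b_k\in\mathcal U_{i_k}$ and at most $\min\{m,n+1\}\le2N$ terms. Hence $s=\sum_kf_k$, where $f_k=\alpha_k\,s\circ b_k\in\alpha_k\mathcal U_{i_k}$. If $|s|\ge V/2$, then some $k$ satisfies $|f_k|\ge\nu_0V+\alpha_kV/4$. Multiplying this $f_k$ by $\nu_0V/|f_k|\le\min\{1,4\nu_0/\alpha_k\}$ gives a $0$-piece below $s$, a contradiction.

We can therefore fix $t$ such that the subtracted $t$-pieces have total size $F\ge V/(2L)$. If $t=L-1$, let $g$ be one of these pieces. Then $\gamma=\nu_{L-1}$ and $g\in MT$ with
$$M=4\beta^{L-1}\nu_{L-1}\le256\,G\gamma^2,$$
as required. Assume from now on that $t\le L-2$.

*Step 2: localizing the rows.* Let $s$ now denote the remainder at the start of round $t$. Let $I$ be the set of rows used in this round, and let $f^i$ be the sum of the $t$-pieces of row $i\in I$. With $w_i=4\beta^t|f^i|/V$, we have
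$$f^i\in w_i\mathcal U_i,\qquad\sum_{i\in I}f^i\le s,\qquad|I|\le\frac F{\nu_tV}.$$
Put $\alpha=4\beta^{t+1}\nu_{t+1}$. No $(t+1)$-piece lies below $s$. Hence, for each $i\in I$,
$$\nu_{t+1}V\ge\max_{b\in\mathcal U_i}\sum_j\min\{s_j,\alpha b_j\}=\max_{b\in\mathcal U_i}\min_{z\in[0,1]^n}\big(s^Tz+\alpha b^T(\mathbf e-z)\big).$$
By the minimax theorem, there is $z^i\in[0,1]^n$ with $s^Tz^i+\alpha\sigma_i(\mathbf e-z^i)\le\nu_{t+1}V$. In particular,
$$s^Tz^i\le\nu_{t+1}V,\qquad w_i\sigma_i(\mathbf e-z^i)\le|f^i|/\beta.\tag{3.3}$$

*Step 3: applying a diagonal test.* For $S\subseteq I$, define
$$F_S=\sum_{i\in S}|f^i|,\qquad C_S=\sum_{\substack{i,l\in S\\ i\ne l}}(f^i)^Tz^l,\qquad Q_S=\max_{B\in\mathcal U}\sum_{i\in S}\sum_j\min\{f^i_j,\Lambda w_iB_{ij}\}.$$
Here $C_S$ measures the overlap between rows, and $Q_S$ is the amount that a single matrix can cover. We claim that
$$Q_S\ge\frac\eta2F_S-2C_S.\tag{3.4}$$
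By the minimax theorem again, there are $\zeta^i\in[0,1]^n$, $i\in S$, such that $Q_S=Q'+Q''$, where
$$Q'=\sum_{i\in S}(f^i)^T(\mathbf e-\zeta^i),\qquad Q''=\Lambda\max_{B\in\mathcal U}\sum_{i\in S}w_i(B\zeta^i)_i .$$
Let $u^i=\sum_{l\in S\setminus\{i\}}z^l$. Consider the test $D$ with weights $w_i$ on $S$ and
$$y^0=\Big(\mathbf e-\sum_{l\in S}z^l\Big)_+,\qquad y^i=\zeta^i\circ(z^i-u^i)_+\quad(i\in S).$$
Rows outside $S$ get zero weight and a zero bundle. If $y^i_j>0$, then $z^i_j>z^l_j$ for all other $l\in S$, so the bundles have disjoint supports. We estimate the three quantities of the test.

First, $y^i\le\zeta^i$ gives $\operatorname{tr}(D)\le Q''/\Lambda$.

Second, $y-y^i\le\mathbf e-z^i$ for $i\in S$. To see this, fix a column $j$. If no bundle other than $y^i$ uses $j$, then $(y-y^i)_j=y^0_j\le1-z^i_j$. If bundle $l\ne i$ uses $j$, then
$$(y-y^i)_j=y^0_j+y^l_j\le(1-z^l_j)+(z^l_j-z^i_j)=1-z^i_j.$$
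Thus (3.3) gives $\operatorname{off}(D)\le F_S/\beta$.

Third,
$$y^0+y^i\ge(\mathbf e-z^i-u^i)+(z^i-u^i)-(\mathbf e-\zeta^i)=\mathbf e-2u^i-(\mathbf e-\zeta^i).$$
Since $f^i\in w_i\mathcal U_i$, we get $\operatorname{peak}(D)\ge F_S-2C_S-Q'$.

Substituting these estimates in (2.3) yields
$$F_S-2C_S-Q'\le\frac{F_S}{1+\eta}+Q''.$$
As $\eta\le1$, this proves (3.4).

*Step 4: sampling the rows.* Include each $i\in I$ in $S$ independently with probability $q=\eta/(8R_t)$. Then $\mathbb EF_S=qF$, and by (3.3),
$$\mathbb EC_S\le q^2\sum_{l\in I}s^Tz^l\le q^2R_tF=\eta qF/8.$$
By (3.4), $\mathbb EQ_S\ge\eta qF/4$. Hence some $S$ satisfies
$$Q_S\ge\frac\eta8(F_S+qF)\ge\frac\eta4\sqrt{qFF_S}.\tag{3.5}$$
Let $B$ attain $Q_S$, and put $g_j=\sum_{i\in S}\min\{f^i_j,\Lambda w_iB_{ij}\}$. Then $0\le g\le r$ and $\gamma=Q_S/V\ge\eta q/(16L)$. The last quantity has a positive lower bound that depends only on $N$ and $K$.

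By down-monotonicity, $g\in MT$ with $M=\Lambda\sum_{i\in S}w_i=4\Lambda\beta^tF_S/V$. Finally, (3.5) gives
$$\frac M{\gamma^2}=\frac{4\Lambda\beta^tF_SV}{Q_S^2}\le\frac{64\Lambda\beta^tV}{\eta^2qF}\le64\cdot2LK\cdot8K^t\cdot2L\cdot8R_tL^3=2^{14}L^5G.\qquad\square$$

*Proof of Theorem 1* The lower bound is Lemma 3. For the upper bound, take $N=\min\{m,n\}$ and $K=\delta(\mathcal U)$. Fix $h>0$ and a nonzero $d\in\operatorname{conv}T(\mathcal U,h)$.

Delete the columns with $d_j=0$, and divide each remaining entry $B_{ij}$ by $h_id_j$. Every test for the new set is a rescaled test for $\mathcal U$, so $\delta$ does not increase. By down-monotonicity, the deleted columns can be restored as zero columns. We may therefore assume $h=\mathbf e$ and $d=\mathbf e$.

Starting from $r=\mathbf e$, apply Lemma 4 and subtract $g$ from $r$ until $|r|\le1/2$. This takes finitely many steps, and step $k$ multiplies $|r|$ by $1-\gamma_k$. Since $|r|>1/2$ before the last step, $\sum_k\gamma_k\le1+\ln2n$. The subtracted vectors sum to $\mathbf e-r\ge\mathbf e/2$. Lemma 2 now gives
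$$\mathbf e\in2^{15}L^5G\,(1+\ln2n)^2\,T.$$
The theorem follows from $L\le\lceil\ln2n\rceil$ and $G\le3\Phi(N,K)$. $\square$

### 3.2 Structure of sets with a large gap

Theorem 1 has the following consequence, which can be stated without $\delta$ or a background load.

**Corollary 1** *Fix $0<\epsilon\le1$, let $n$ be sufficiently large in terms of $\epsilon$, and put $K=n^{\epsilon^2/4}$. Suppose an uncertainty set $\mathcal U\subseteq\mathbb R_+^{m\times n}$ has $\rho(\mathcal U)\ge n^\epsilon$. Then there are a set $S$ of rows, vectors $y^i\ge0$ $(i\in S)$ with disjoint supports, numbers $h_i>0$ and a probability vector $p$ on $S$ such that the matrices $M(B)_{il}=(By^l)_i/h_i$, $i,l\in S$, satisfy*
$$\max_{B\in\mathcal U}M(B)_{ii}=1,\qquad\max_{B\in\mathcal U}\sum_{l\ne i}M(B)_{il}\le\frac4K\quad(i\in S),\qquad\max_{B\in\mathcal U}\sum_{i\in S}p_iM(B)_{ii}\le\frac4K.$$

*Proof* By (3.2), $\Phi(n,K)\le n^{\epsilon^2/4+\epsilon/\sqrt2}\le n^{0.96\epsilon}$. For large $n$, Theorem 1 thus gives $\delta(\mathcal U)>K\ge2$. So some test has $a>K(o+\tau)$, in the notation of Lemma 3.

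Put $h_i=\sigma_i(y^i)$ and $o_i=\sigma_i(y-y^i)$. Then $\sum_iw_ih_i\ge a-o>a/2$. Let $S$ consist of the rows with $w_ih_i>0$ and $h_i\ge Ko_i/4$. The other rows contribute at most $Ko/4<a/4$ to this sum. Hence $W=\sum_{i\in S}w_ih_i>a/4>K\tau/4$, and $p_i=w_ih_i/W$ has the required properties. $\square$

Conversely, such a structure gives a test with $w_i=p_i/h_i$ and $y^0=0$. By Lemma 3, it certifies $\rho(\mathcal U)\ge K/16$.

## 4 Tightness of the bound

In this section, we show that the function $\Phi$ in Theorem 1 can be improved by at most polylogarithmic factors.

**Theorem 2** *There is an absolute constant $C$ such that, for all $1\le K\le n$, some polyhedral uncertainty set $\mathcal U\subseteq\mathbb R_+^{n\times n}$ satisfies*
$$\delta(\mathcal U)\le K,\qquad\rho(\mathcal U)\ge\frac{\Phi(n,K)}{C\ln^3(2n)}.$$

The examples here and in Section 5 have a common form. A *layer* is a triple $(c,H,P)$. Here $c>0$, $H\subseteq[n]\times[n]$ is a bipartite graph between rows and columns, and $P\subseteq[0,1]^n$ is a down-monotone polytope containing the unit vectors. Layers $(c_k,H_k,P_k)$ define the *layered set*
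$$\mathcal U=\Big\{\sum_kc_kX^k\ \Big|\ X^k\ge0,\ \operatorname{supp}X^k\subseteq H_k,\ X^k\mathbf e\in P_k,\ \sum_kX^k\mathbf e\le\mathbf e\Big\}.$$
This is a polyhedral uncertainty set. Its row projections do not depend on the polytopes $P_k$:
$$\mathcal U_i=\operatorname{conv}\big(\{0\}\cup\{c_k\mathbf e_j\mid(i,j)\in H_k\text{ for a layer }k\}\big).\tag{4.1}$$

**Lemma 5** *Suppose some layer of a layered set $\mathcal U$ has $c_k=1$ and $H_k=\{(i,i)\mid i\in[n]\}$. Given thresholds $\theta_k>0$ and vectors $x^k\in P_k$, call column $j$ blocked if $(i,j)\in H_k$ and $x^k_i>\theta_k$ for some $i,k$. If at most $n/2$ columns are blocked for every choice of the $x^k$, then $\rho(\mathcal U)\ge1/(2\sum_kc_k\theta_k)$.*

*Proof* By (2.1), $d=\mathbf e/n$ lies in $\operatorname{conv}T(\mathcal U,\mathbf e)$. Given $B=\sum_kc_kX^k$, take $x^k=X^k\mathbf e$. Set $y_j=0$ on blocked columns and $y_j=1/\sum_kc_k\theta_k$ on the others. Then $By\le\mathbf e$, and Lemma 1 applies. $\square$

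We also use a standard estimate. If $X$ is a sum of independent $[0,1]$-valued random variables and $\mathbb EX\le\mu$, then
$$\mathbb E\exp(X)\le\exp(2\mu).\tag{4.2}$$

*Proof of Theorem 2* If $\Phi(n,K)\le\exp(4)$, a box suffices. Otherwise $K>1$, so the infimum in (1.2) with $N=n$ is attained at some $L$. Put $G=\Phi(n,K)$ and $\ell=\ln2n$.

By (3.1), and by $K\le n$ when $L=1$, we have $K^L\le G\le K^{L+1}$. The first inequality gives $K^{(L^2-L+2)/2}\le n$. The second then gives $G\le n^{4/L}$. Hence $L<\ell$.

*Construction.* Define
$$N_0=n,\qquad N_{t+1}=N_tK^{t+1}/G\quad(0\le t\le L-2),\qquad N_L=G/K^L.$$
This sequence is nonincreasing, $N_{L-1}=G/K^{L-1}\ge K$, and $1\le N_L\le K$. For $0\le t\le L$, put $t'=\min\{t+1,L\}$ and
$$\Gamma_t=3K^tN_t/G\ \ge\ \max\{1,\,3N_{t'}/K\}.\tag{4.3}$$
The inequality holds because $\Gamma_t=3N_{t+1}/K$ for $t\le L-2$, and $\Gamma_{L-1}=\Gamma_L=3$.

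Let $H_0=\{(i,i)\mid i\in[n]\}$. For $1\le t\le L$, choose $H_t$ such that

* (a) each row has at most $12\ell n/N_t$ neighbors;
* (b) there is an edge between any $\lceil N_t\rceil$ rows and any $\lceil N_t\rceil$ columns.

To see that such a graph exists, include each edge independently with probability $\min\{1,4\ell/N_t\}$. By (4.2) and Markov's inequality, (a) fails with probability at most $n\exp(-4\ell)$. With $s=\lceil N_t\rceil$, (b) fails with probability at most $n^{2s}\exp(-4\ell s)$. These sum to less than one. Property (a) also holds for $H_0$.

Let $\mathcal U$ be the layered set with layers $(K^{-t},H_t,P_t)$, $0\le t\le L$, where $P_t=\{x\in[0,1]^n\mid|x|\le\Gamma_t\}$.

*The gap is large.* Take $\theta_t=72\ell(L+1)K^t/G$. At most $\Gamma_t/\theta_t$ rows exceed the threshold in layer $t$. By (a), they block at most $n/(2(L+1))$ columns. Lemma 5 gives
$$\rho(\mathcal U)\ge\frac G{144\,\ell(L+1)^2}\ge\frac G{576\,\ell^3}.$$

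*The diagonal bound is small.* Fix a test, and put $a_i=\sigma_i(y^0+y^i)$ and $o_i=\sigma_i(y-y^i)$. Call row $i$ *dominant* if $a_i>Ko_i$. By (4.1), each dominant row has a level $t_i$ and a column $j_i$ with
$$(i,j_i)\in H_{t_i},\qquad a_i=K^{-t_i}(y^0+y^i)_{j_i}.$$
Suppose $i\ne l$ are dominant rows of the same level $t$, and $a_i\le a_l$. Then $(i,j_l)\notin H_t\cup H_{t'}$, since otherwise
$$o_i\ge\sigma_i(y^0+y^l)\ge a_l/K\ge a_i/K.$$
In particular, the columns $j_i$ of one level are distinct.

Suppose level $t$ had $2\lceil N_{t'}\rceil$ dominant rows, and sort them by $a_i$. The rows in the lower half and the columns $j_l$ of the upper half would violate (b) for $H_{t'}$. Hence level $t$ has at most $3N_{t'}$ dominant rows.

Set $X^{t_i}_{ij_i}=1/K$ for each dominant row, and set all other entries to zero. By (4.3), this defines a matrix $B\in\mathcal U$. Each dominant row satisfies
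$$a_i\le\sigma_i(y^0)+K^{-t_i}y^i_{j_i}\le o_i+K(By^i)_i,$$
and every other row satisfies $a_i\le Ko_i$. Therefore $\operatorname{peak}(D)\le K(\operatorname{off}(D)+\operatorname{tr}(D))$, which implies (2.2). $\square$

## 5 Independent sources of uncertainty

In this section, we consider a constraint matrix that is a sum of independently varying contributions. The uncertainty set is then a Minkowski sum. Independent product families that share the same resources are a special case, in which the summands occupy disjoint sets of columns.

For $k$ summands with gap at most $K$, (2.1) and Lemma 2 give the bound $k^2K$. The inverse theorem removes the dependence on $k$.

**Theorem 3** *Let $\mathcal U^1,\dots,\mathcal U^k\subseteq\mathbb R_+^{m\times n}$ be uncertainty sets with $\delta(\mathcal U^l)\le K$ for all $l$. This holds in particular if $\rho(\mathcal U^l)\le K$ for all $l$. Then, with $C$ as in Theorem 1,*
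$$\rho(\mathcal U^1+\dots+\mathcal U^k)\le C\ln^7(2n)\,\Phi(\min\{m,n\},K).$$
*For $K=1$, the gap of the sum is at most $C\ln^7(2n)$.*

*Proof* A sum of uncertainty sets is an uncertainty set. For a fixed test, the three quantities in Definition 1 are sums of values of the support function, so they are additive under Minkowski sums. Adding the inequalities (2.3) for the summands shows that the sum has $\delta\le K$. Now apply Theorem 1. $\square$

The case $K=1$ covers every sum of constraint-wise sets, sets with identical row projections, and sets as in Example 2. Each summand may have its own scaling of rows and columns and may occupy its own submatrix, and these submatrices may overlap. For a single set as in Example 2, the bound in [1] has a smaller power of the logarithm.

There is no analogous theorem for intersections or convex hulls. The set in Example 1 with $\theta=1$ has gap $n$. It is the intersection of a box with $\{B\ge0\mid\sum_{i,j}B_{ij}\le1\}$, and it is also the convex hull of $n$ segments. All of these constituent sets have gap one.

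The next theorem shows that the polylogarithmic bound for $K=1$ does not extend to all constants.

**Theorem 4** *Let $K\ge8$ be a power of two, let $L\ge1$ be an integer, and put $n=K^{2L^2}$. There are $n$ polyhedral uncertainty sets in $\mathbb R_+^{n\times n}$, each with gap at most $4K$, whose sum $\mathcal U$ satisfies*
$$\rho(\mathcal U)\ge\frac{K^L}{60L}=\frac1{60L}\exp\sqrt{\tfrac12\ln n\ln K}.$$

We give the proof in Appendix A. Taking $K=8$ and padding with zero rows and columns gives examples for all large $n$. Together with Theorem 3 and (3.2), this settles the order of growth for every constant bound of at least $32$ on the gaps of the summands: the largest possible gap of the sum is $\exp(\Theta(\sqrt{\ln n}))$.

## 6 Limits of other characterizations

A diagonal test is easy to evaluate, but $\delta$ is a supremum over all tests and can be smaller than $\rho$. In this section, we show that neither drawback is particular to our definition. The first result rules out an efficiently computable formula for the gap, unless P = NP.

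**Theorem 5** *Let $\mathcal G$ be a graph on $n$ vertices with adjacency matrix $E$ and independence number $\alpha$. The set*
$$\mathcal U=\Big\{B\in\mathbb R_+^{n\times n}\ \Big|\ B_{ij}\le E_{ij}\ \ (i\ne j),\ \ \sum_iB_{ii}\le1\Big\}$$
*satisfies $\alpha\le\delta(\mathcal U)\le\rho(\mathcal U)\le\alpha+1$. Hence, for each fixed $0<\epsilon<1$, both $\rho$ and $\delta$ are NP-hard to approximate within $n^{1-\epsilon}$.*

*Proof* Take $y^0=0$, put $w_i=1$ and $y^i=\mathbf e_i$ on a maximum independent set, and put zero elsewhere. This test has $\operatorname{peak}=\alpha$, $\operatorname{off}=0$ and $\operatorname{tr}=1$. So $\delta(\mathcal U)\ge\alpha$.

Now let $d\in\operatorname{conv}T(\mathcal U,h)$. By (2.1), $d\le E\mu+\mu$ for some $\mu\ge0$ with $h^T\mu=1$. Let $S$ be the set of vertices $j$ such that $h_j<h_i$ for all neighbors $i$ of $j$. The set $S$ is independent, and each $j\notin S$ has a neighbor $\pi(j)$ with $h_{\pi(j)}\le h_j$. Put
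$$B=E+\frac1\alpha\sum_{j\in S}\mathbf e_j\mathbf e_j^T\in\mathcal U,\qquad\mu'=\mu+\alpha\sum_{j\in S}\mu_j\mathbf e_j+\sum_{j\notin S}\mu_j\mathbf e_{\pi(j)}.$$
Then $B^T\mu'\ge E\mu+\mu\ge d$ and $h^T\mu'\le1+\alpha$. Thus $\rho(\mathcal U)\le\alpha+1$.

The hardness follows from Zuckerman's theorem [13] that $\alpha$ is NP-hard to approximate within $n^{1-\epsilon}$ for every fixed $\epsilon>0$. $\square$

A diagonal test uses only the row projections of $\mathcal U$ and one further valid inequality, the bound on the trace. One might hope that more inequalities would remove the loss in Theorem 1. By down-monotonicity, it suffices to consider inequalities with nonnegative coefficients.

**Theorem 6** *Let $\mathcal U$ be the set constructed for Theorem 4 with $K=8$, so that $\rho(\mathcal U)=\exp(\Omega(\sqrt{\ln n}))$. Suppose $\mathcal U'\supseteq\mathcal U$ is obtained from $\mathcal U_1\times\dots\times\mathcal U_n$ by imposing $F\ge1$ inequalities $\sum_{i,j}C^f_{ij}B_{ij}\le1$ with $C^f\ge0$. Then $\rho(\mathcal U')=O(\sqrt{\ln n}\,\ln(nF))$.*

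Thus the row projections and polynomially many valid inequalities can certify only a polylogarithmic gap for this set. The proof is in Appendix B.

## 7 Conclusion

We have shown that, for two-stage packing problems under convex coefficient uncertainty, the worst-case adaptivity gap is polynomially large exactly when the uncertainty set contains an approximately diagonal, budgeted structure of polynomial order. In modeling terms, there must be bundles of activities that have their own bottleneck resources, and these bottlenecks must be unable to reach their worst cases together. The function $\Phi$ gives the worst-case relation between the two quantities up to polylogarithmic factors. Because diagonal tests are additive, the characterization also bounds the gap of arbitrary sums of uncertainty sets.

We have not optimized the powers of the logarithms. For sums, the coefficient of $\sqrt{\ln n\ln K}$ in the exponent is $\sqrt2$ in our upper bound and $1/\sqrt2$ in our lower bound. Determining this coefficient remains open.

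## A Proof of Theorem 4

**Construction.** Put $q=K^L$, and identify $[n]$ with $\mathbb F_q^{2L}$. For $0\le t\le L$, a *$t$-block* is a maximal set of indices that agree in their first $2(L-t)$ coordinates. It has $q^{2t}$ elements. Each $(t+1)$-block is the union of $q^2$ $t$-blocks, called its *children*. Let $H_t$ consist of the pairs that lie in a common $t$-block. Put
$$P_t=\{x\in[0,1]^n\mid|x|\le4n/q^{2t+1}\}\quad(t<L),\qquad P_L=[0,1]^n.$$
For $s\in\mathbb F_q^n$, $a\in\mathbb F_q^{2L}$ and $b\in\mathbb F_q$, let
$$Z_s(a,b)=\{i\in[n]\mid\langle a,i\rangle+b=s_i\}.$$
Let $Q_s$ be the down-monotone convex hull of the indicator vectors of these $qn$ sets. Define $\mathcal V_s$ as the layered set with layers $(K^{-t},H_t,P_t)$ and $(K^{-t},H_t,Q_s)$ for $0\le t\le L$.

We use two facts about the events $\{i\in Z_s(a,b)\}$.

* For fixed $(a,b)$ and uniformly random $s$, they are independent, and each has probability $1/q$.
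* For fixed $s$ and uniformly random $(a,b)$, they are pairwise independent, and each has probability $1/q$. By Chebyshev's inequality, $Z_s(a,b)$ then misses any given set of $4q$ rows with probability at most $1/4$.

**Each $\mathcal V_s$ has gap at most $4K$.** We first describe how to build points of $T$ for a layered set. For each layer $k$, fix $x^k$ in its polytope. Assign to some pairs $(k,i)$ with $x^k_i>0$ a vector $g^{k,i}\ge0$ supported on the neighbors of row $i$ in layer $k$. Put
$$\mu_{k,i}=\frac{|g^{k,i}|}{c_kx^k_i},\qquad\mu_i=\sum_k\mu_{k,i}.$$
Let row $i$ of $X^k$ be $g^{k,i}/(c_k\mu_i)$, or zero if no nonzero vector is assigned. Its sum is $x^k_i\mu_{k,i}/\mu_i$, so $B=\sum_kc_kX^k$ belongs to the layered set. Moreover, $B^T\mu=\sum_{k,i}g^{k,i}$. Thus the sum of the assigned vectors lies in $(h^T\mu)\,T$, and the pair $(k,i)$ contributes $h_i\mu_{k,i}$ to the cost $h^T\mu$.

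Fix $h>0$ and $d\in\operatorname{conv}T(\mathcal V_s,h)$. For a block $J$, let $t(J)$ be its level, and let $i(J)\in J$ attain $h_J=\min_{i\in J}h_i$. By (2.1) and (4.1), we can write
$$d=\sum_Jd^J,\qquad d^J\ge0,\qquad\operatorname{supp}d^J\subseteq J,\qquad\sum_JK^{t(J)}h_J|d^J|\le1.\tag{A.1}$$
In every block of positive level, call the $4q$ children with the smallest values $h_J$ *leaders*, breaking ties arbitrarily. The block $[n]$ is also a leader.

For each leader $J$ of level $t$, assign $d^J$ to row $i(J)$ in the layer $(K^{-t},H_t,P_t)$. The indicator vector of these rows lies in $P_t$, and we use it for this layer. The cost of $J$ is then $K^th_J|d^J|$.

For the layers with polytope $Q_s$, draw independent uniformly random sets $Z_1,Z_2,\dots$ of the form $Z_s(a,b)$, and use
$$x=\sum_{k\ge1}2^{-k}\mathbf 1_{Z_k}\in Q_s.$$
In each $(t+1)$-block, let $i^*$ maximize $x_i$ among the $4q$ rows $i(J)$ of the children that are leaders. By the second fact,
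$$\mathbb E[1/x_{i^*}]\le\sum_{k\ge1}2^k4^{1-k}=4.$$
Assign the sum of the vectors $d^J$ of the other children to row $i^*$ in the layer $(K^{-t-1},H_{t+1},Q_s)$. Each such child has $h_{i^*}\le h_J$, so its expected cost is at most $4K^{t+1}h_J|d^J|$.

By (A.1), the expected total cost is at most $4K$. Some outcome therefore gives $d\in4K\,T(\mathcal V_s,h)$. Hence $\rho(\mathcal V_s)\le4K$ for every $s$.

**The sum has a large gap.** Draw $s^1,\dots,s^n$ independently and uniformly. For $W\subseteq[n]$, put $Y_k(W)=\max_{a,b}|Z_{s^k}(a,b)\cap W|$. By the first fact and (4.2),
$$\mathbb E\exp(Y_k(W))\le qn\exp(2|W|/q).$$
By Markov's inequality, the bound
$$\frac1n\sum_kY_k(W)\le1+\ln(qn)+\frac{2|W|}q\tag{A.2}$$
fails with probability at most $\exp(-n)$. There are $2^n$ sets $W$, so we can fix $s^1,\dots,s^n$ such that (A.2) holds for all of them. Since $q\ge8^L$, we have
$$1+\ln(qn)\le1+(1+\ln q)\ln q\le q.$$
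Hence every $x\in\bar Q=\frac1n\sum_kQ_{s^k}$ satisfies
$$\sum_{i\in W}x_i\le q+2|W|/q\qquad\forall W\subseteq[n].\tag{A.3}$$

Let $\mathcal U=\sum_k\mathcal V_{s^k}$. Then $\mathcal U/n$ is contained in the layered set $\mathcal W$ obtained by replacing $Q_s$ with $\bar Q$. By (4.1), the two sets have the same row projections. Lemma 1 gives $\rho(\mathcal U)\ge\rho(\mathcal W)$.

Apply Lemma 5 to $\mathcal W$, with threshold $\theta=12L/q$ at levels $t<L$ and threshold $1$ at level $L$. Level $L$ blocks no column. At a level $t<L$, the layer with polytope $P_t$ blocks at most $4n/(q\theta)$ columns. In the layer with polytope $\bar Q$, at most $2q/\theta$ rows exceed the threshold, by (A.3) and $\theta\ge4/q$. Each of them blocks at most $n/q^2$ columns. In total, at most $6Ln/(q\theta)=n/2$ columns are blocked. Since
$$\sum_kc_k\theta_k\le2\cdot\frac87\cdot\frac{12L}q+\frac2q\le\frac{30L}q,$$
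we conclude that $\rho(\mathcal U)\ge q/(60L)$. $\square$

## B Proof of Theorem 6

We use the notation of Appendix A. After scaling, we may assume $\mathcal U=\frac1n\sum_k\mathcal V_{s^k}$. Then $\mathcal U$, $\mathcal U'$ and all the sets $\mathcal V_s$ have the same row projections.

For each inequality $f$ and level $t$, define $v^{f,t}\in\mathbb R_+^n$ by
$$v^{f,t}_i=K^{-t}\max\{C^f_{ij}\mid(i,j)\in H_t\}.$$
Let $x\in P_t$ or $x=\mathbf e/q$. The latter vector lies in every $Q_s$, since it is the average of the indicator vectors that define $Q_s$. Place $K^{-t}x_i$ at a maximizing entry of each row $i$. The resulting matrix lies in every $\mathcal V_s$, and hence in $\mathcal U\subseteq\mathcal U'$. So $x^Tv^{f,t}\le1$. In particular, $v^{f,t}\le\mathbf e$ and $|v^{f,t}|\le q$.

Put $\lambda=3+\ln(qnF(L+1))$, and draw a new $s$ uniformly. By (4.2) and Markov's inequality, for fixed $a,b,f,t$,
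$$\Pr\Big[\sum_{i\in Z_s(a,b)}v^{f,t}_i>\lambda\Big]\le\exp(2-\lambda).$$
By a union bound, there is $s$ such that $x^Tv^{f,t}\le\lambda$ for all $x\in Q_s$ and all $f,t$. Summing over the layers gives
$$\mathcal V_s\subseteq(L+1)(1+\lambda)\,\mathcal U'.$$
By Lemma 1 and $\rho(\mathcal V_s)\le32$,
$$\rho(\mathcal U')\le32(L+1)(1+\lambda)=O\big(\sqrt{\ln n}\,\ln(nF)\big).\qquad\square$$
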